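\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\ee}{{\mathrm e}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\dd}{\,{\mathrm d}}

\title{Level inflation by optional observations\\
needs no Edgeworth expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and self-contained proof of Mattner's asymptotic formula
for the level of a test that is repeated after each of up to $k$ optional
observations.

The original proof rests on an Edgeworth expansion for $U$-statistics.
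Ours uses a local form of the central limit theorem, derived here from one
bound for characteristic functions, and controls the increments of the
nonlinear terms by the triangle inequality. It needs no third moment.
\end{abstract}

\section{Main result and an example}
\subsection{Introduction and main result}

Consider a test of level $\alpha$ that rejects at sample size $m$ when a
statistic $T_m$ is positive. An experimenter has planned for $n$
observations, but is prepared to add up to $k$ more and to stop at the
first rejection. The resulting rejection probability and its relative
excess over $\alpha$ are
\[
 \alpha_{n,k}:=\P\Big(\max_{m=n}^{n+k}T_m>0\Big),\qquad
 \rho_{n,k}:=\frac{\alpha_{n,k}}{\alpha}-1\qquad(n,k\in\N).
\]
How large is $\rho_{n,k}$ when $k/n$ is small? Mattner \cite{Mattner}
answered this question for statistics with a second order stochastic
expansion. We prove his theorem using nothing deeper than the law of large
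numbers, the central limit theorem, Fourier inversion, and Doob's
$\mathrm L^2$ inequality.

Let $\Phi$ be the standard normal distribution function, $\phi:=\Phi'$,
$x_+:=\max\{x,0\}$, and
\[
 h(\alpha):=\frac{\phi\big(\Phi^{-1}(1-\alpha)\big)}{\alpha\sqrt{2\pi}}.
\]
A law is \emph{non-lattice} if it is not concentrated on any set $x+y\Z$.
Equivalently, its characteristic function has modulus less than $1$ except
at the origin.

\begin{thm}\label{main}
Let $X_1,X_2,\ldots$ be i.i.d.\ with values in a measurable space $\cX$,
let $\alpha\in{]0,1[}$, and for each $n$ let $T_n$ be a real-valued
measurable function of $X_1,\ldots,X_n$. Suppose that
\begin{equation}\label{level}
 \P(T_n>0)=\alpha+o(1/\sqrt n)\qquad(n\to\infty)
\end{equation}
and that
\begin{equation}\label{expansion}
\begin{split}
 T_n={}&\mu_0+\frac1{\sqrt n}\sum_{i=1}^nf_0(X_i)\\
 &+\frac1{\sqrt n}\Big(\mu_1+\frac1{\sqrt n}\sum_{i=1}^nf_1(X_i)
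 +\frac1{2n}\sum_{\substack{i,j=1\\ i\ne j}}^n f_2(X_i,X_j)\Big)+R_n,
\end{split}
\end{equation}
where $\mu_0,\mu_1\in\R$, and where the measurable functions $f_0,f_1,f_2$
and the random variables $R_n$ are real-valued and satisfy
\begin{gather}
 \begin{gathered}
 \E f_0(X_1)=\E f_1(X_1)=\E\big(f_2(X_1,X_2)\,\big|\,X_1\big)=0,\\
 f_2(X_1,X_2)=f_2(X_2,X_1),
 \end{gathered}\label{centred}\\
 \E f_0(X_1)^2=1,\qquad\text{the law of $f_0(X_1)$ is non-lattice},
 \label{nonlattice}\\
 \E|f_1(X_1)|^{3/2}<\infty,\qquad \E f_2(X_1,X_2)^2<\infty,
 \label{moments}\\
 \sup_{t\ge1}\,t\,\P\Big(|R_n|>\frac{t\epsilon}{\sqrt n}\Big)
 =o\Big(\frac1{\sqrt n}\Big)\quad(n\to\infty)
 \quad\text{for each }\epsilon>0.\label{remainder}
\end{gather}
Then, with $S_\ell:=\sum_{i=1}^\ell f_0(X_i)$,
\begin{equation}\label{result1}
 \rho_{n,k}=\frac{h(\alpha)}{\sqrt n}\sqrt{2\pi}
 \sum_{\ell=1}^k\frac1\ell\,\E(S_\ell)_+
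 +o\Big(\sqrt{\frac kn}\,\Big)\qquad\Big(\frac kn\to0\Big)
\end{equation}
and
\begin{equation}\label{result2}
 \rho_{n,k}=2\,h(\alpha)\sqrt{\frac kn}+o\Big(\sqrt{\frac kn}\,\Big)
 \qquad\Big(\frac kn\to0,\ k\to\infty\Big).
\end{equation}
\end{thm}

This contains \cite[Theorem~1.1]{Mattner}, which has the same conclusions
but also assumes that $\E|f_0(X_1)|^3<\infty$ and that $f_2(X_1,X_2)$ has
a finite absolute moment of some order greater than $2$.

The sum in \eqref{result1} is an expected maximum, by a classical identity
of Kac \cite[Theorem~4.1]{Kac}.

\begin{lem}\label{kac}
Let $M_k:=\max_{\ell=0}^kS_\ell$. Then
$\E M_k=\sum_{\ell=1}^k\frac1\ell\,\E(S_\ell)_+$.
\end{lem}

Thus \eqref{result1} reflects two facts. The optional observations raise
the statistic by about an independent copy of $M_k/\sqrt n$
(Lemma~\ref{walk}). And near zero, down to the scale $1/\sqrt n$, the
statistic behaves as if it had the constant density
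$\phi(\mu_0)=\sqrt{2\pi}\,\alpha\,h(\alpha)$ (Lemma~\ref{local}).
All proofs are in Section~\ref{proofs}.

\subsection{Various remarks}

The proofs do not depend on this subsection.

The problem goes back to Feller \cite{Feller} and Robbins \cite{Robbins};
see \cite[Subsection~1.2]{Mattner} for its history. The only earlier proof
of \eqref{result1} for general statistics that we know of is Mattner's.
We simplify both of its main steps.

First, \cite[Lemma~2.1]{Mattner} compares $T_m$ with $T_n$ by estimating
five maxima separately. This takes the inequalities of Kolmogorov and
Doob, the $\mathrm L^1$ law of large numbers, and a von Bahr--Esseen
inequality for $U$-statistics. Since only the sign of $T_m$ matters, we
work with $\sqrt m\,T_m$. Apart from the remainder, this is a random walk
plus a perturbation whose single steps have norm $O(1/\sqrt m)$, and it is
enough to add up these norms.

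Second, \cite{Mattner} imports an expansion of the distribution function
of $T_n$ with error $o(1/\sqrt n)$ from Pfanzagl and Wefelmeyer
\cite[Corollary~10.3.8]{PW}. That result has to be adapted from $V$- to
$U$-statistics, and it rests in turn on the Edgeworth expansions of
Bickel, G\"otze and van Zwet \cite{BGZ} and G\"otze \cite{Goetze}. (For
such an expansion under optimal moment conditions, see Jing and Wang
\cite{JW}.) But only increments of the distribution function over short
intervals enter the problem. So we never determine a correction term.
The ordinary central limit theorem identifies the limit of the
characteristic functions, and all we have to add is an integrable
majorant. This is why the step can be proved in full here, and why the
third moment disappears.

Several ingredients are borrowed. From \cite{Mattner} we keep the plan of
integrating a distribution function against the law of $M_k/\sqrt n$, the
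union bound for the remainders, and the passage from \eqref{result1} to
\eqref{result2}. Writing a statistic as a random walk plus a slowly
changing perturbation is the starting point of the nonlinear renewal
theory of Lai and Siegmund \cite{LS}. Lemma~\ref{local} is a local limit
theorem of the kind proved for sums by Shepp \cite{Shepp} and Stone
\cite{Stone}, and its smoothing argument is the classical one of that
subject. Local limit theorems for perturbed random walks have been studied
before, for example by Wang \cite{Wang}, and we claim no priority for the
statement of the lemma. The proof of Lemma~\ref{cf} deletes some quadratic
terms and conditions on all observations outside a block whose length
depends on the frequency. This device is standard for $U$-statistics, see
\cite{CJV,BGZ}. Finally, the proof of Lemma~\ref{kac} is the known one,
going back to an argument of Dyson presented in \cite{Kac}.

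\subsection{An example: the Gauss test with non-normal data}

Let the $X_i$ be real-valued and non-lattice with mean $0$ and variance
$1$, and let $T_n:=n^{-1/2}\sum_{i=1}^nX_i-\Phi^{-1}(1-\alpha)$. Then
\eqref{expansion}--\eqref{remainder} hold with $f_0(x)=x$ and with
$\mu_1,f_1,f_2,R_n$ equal to zero. We have $\P(T_n>0)\to\alpha$, though
possibly too slowly for \eqref{level}. But formula \eqref{difference}
below is proved without \eqref{level}, and it shows that \eqref{result1}
and \eqref{result2} hold with $\alpha_{n,k}/\P(T_n>0)-1$ in place of
$\rho_{n,k}$. So the \emph{actual} level is inflated according to
Mattner's formula, even if no moment beyond the variance exists.

\section{Auxiliary results and proofs}\label{proofs}

In this section we assume \eqref{expansion}--\eqref{remainder} and put
\[
 \delta:=\sqrt{k/n}.
\]
The symbol $o(\delta)$ refers to $\delta\to0$, with $(n,k)\in\N^2$
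otherwise arbitrary. Since $1/\sqrt n\le\delta$, this passage to the limit
entails $n\to\infty$. We write $\|\cdot\|_p$ for the $\mathrm L^p$ norm.
Constants $C$ may change from one occurrence to the next and depend only on
$\mu_0,f_0,f_1,f_2$ and the law of $X_1$. Constants $C_a$ may also depend
on a parameter $a$.

After some preparations we reduce the optional observations to a random
walk, prove the local limit lemma, and combine the two.

\subsection{First consequences of the assumptions}

Let $A_n:=\sum_{i=1}^nf_1(X_i)$, $B_n:=\sum_{1\le i<j\le n}f_2(X_i,X_j)$,
and
\[
 W_n:=\mu_0\sqrt n+\mu_1+\frac{A_n}{\sqrt n}+\frac{B_n}n,\qquad
 Z_n:=\frac{S_n+W_n}{\sqrt n}.
\]
Then \eqref{expansion} reads $T_n=Z_n+R_n$. By \eqref{centred}, the
variables $f_2(X_i,X_j)$ with $i<j$ are orthogonal: in a product of two
different ones, integrate first over an observation that occurs only once.
Hence
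\begin{equation}\label{orth}
 \Big\|\sum_{(i,j)\in I}f_2(X_i,X_j)\Big\|_2\le C\sqrt{\#I}
\end{equation}
for every finite set $I$ of pairs with $i<j$. In particular
$\|B_n\|_2\le C(n-1)$. Together with the law of large numbers for $A_n$,
this gives $W_n/\sqrt n\to\mu_0$ in probability. So the central limit
theorem yields
\begin{equation}\label{clt}
 F_n(y):=\P(Z_n\le y)\longrightarrow\Phi(y-\mu_0)
 \qquad(n\to\infty,\ y\in\R).
\end{equation}

\subsection{Reduction to a random walk}

\begin{lem}\label{walk}
Let
\[
 D:=\max_{m=n}^{n+k}
 \Big|\sqrt{\frac mn}\,T_m-Z_n-\frac{S_m-S_n}{\sqrt n}\Big|.
\]
Then $\P(D>\epsilon\delta)=o(\delta)$ for every $\epsilon>0$.
\end{lem}

\begin{proof}
The expression inside the modulus equals
$(W_m-W_n+\sqrt m\,R_m)/\sqrt n$, so
\[
 D\le\frac1{\sqrt n}\sum_{m=n}^{n+k-1}|W_{m+1}-W_m|
 +\max_{m=n}^{n+k}\sqrt{\frac mn}\,|R_m|=:D_1+D_2.
\]
We have
\[
 |W_{m+1}-W_m|\le\frac{|\mu_0|+|f_1(X_{m+1})|}{\sqrt m}
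 +\frac{|A_m|}{m^{3/2}}+\frac{|B_{m+1}-B_m|}m+\frac{|B_m|}{m^2}.
\]
By \eqref{orth} and the trivial bound $\|A_m\|_{3/2}\le Cm$, each term on
the right has $\mathrm L^{3/2}$ norm at most $C/\sqrt m$. Hence
$\|D_1\|_{3/2}\le Ck/n=C\delta^2$, and Markov's inequality gives
\[
 \P(D_1>\epsilon\delta)\le(C\delta/\epsilon)^{3/2}=o(\delta).
\]
By \eqref{remainder} with $t=\sqrt k$, also
\[
 \P(D_2>\epsilon\delta)
 \le\sum_{m=n}^{n+k}\P\Big(|R_m|>\frac{\epsilon\sqrt k}{\sqrt m}\Big)
 =\frac{k+1}{\sqrt k}\,o\Big(\frac1{\sqrt n}\Big)=o(\delta).
\]
Now replace $\epsilon$ by $\epsilon/2$.
\end{proof}

\subsection{The main lemma}

\begin{lem}\label{local}
Let $\epsilon>0$. For all sufficiently large $n$,
\[
 |F_n(y)-F_n(0)-\phi(\mu_0)\,y|
 \le\epsilon\Big(|y|+\frac1{\sqrt n}\Big)+y^2\qquad(y\in\R).
\]
\end{lem}

\begin{proof}
Let $U$ be independent of the $X_i$, with density $\kappa(u)$ proportional
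to $(u^{-1}\sin u)^4$. Then $\E|U|<\infty$, and $\kappa\ge\kappa(1)>0$ on
$[-1,1]$. The characteristic function $\hat\kappa$ of $U$ vanishes outside
$[-4,4]$, being a multiple of the fourfold convolution of the indicator of
$[-1,1]$. Put
\[
 \eta:=\frac{\epsilon\,\kappa(1)}{2(1+\E|U|)},\qquad
 b:=\frac\eta{\sqrt n},\qquad \chi_n(s):=\E\,\ee^{\ii sZ_n}.
\]
The distribution function $G_n$ of $Z_n+bU$ has the continuous density
\begin{equation}\label{density}
 g_n(x)=\frac1b\,\E\,\kappa\Big(\frac{x-Z_n}b\Big)
 =\frac1{2\pi}\int_\R\ee^{-\ii sx}\chi_n(s)\,\hat\kappa(bs)\dd s.
\end{equation}
By \eqref{clt}, the functions $\chi_n(s)\hat\kappa(bs)$ converge pointwise
to $\exp(\ii\mu_0s-s^2/2)$. By Lemma~\ref{cf} below with $a=4/\eta$, their
moduli are at most $C_a(1+|s|)^{-3/2}$. So they converge in
$\mathrm L^1(\R)$, and $g_n(x)\to\phi(x-\mu_0)$ uniformly in $x$. Since
$\phi$ is even, $\phi\le1/2$ and $|\phi'|\le1$, we have for large $n$ and
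all $x$
\[
 g_n(x)\le1,\qquad|g_n(x)-\phi(\mu_0)|\le\epsilon+|x|.
\]
Integrating the second inequality gives
\begin{equation}\label{smooth}
 |G_n(y)-G_n(0)-\phi(\mu_0)\,y|\le\epsilon|y|+y^2\qquad(y\in\R).
\end{equation}
The first inequality and \eqref{density} give
$\P(|Z_n-x|\le b)\le b/\kappa(1)$ for all $x$. An interval of length
$b|u|$ is covered by at most $1+|u|$ intervals $[x-b,x+b]$. Therefore, for
all $y$,
\[
 |G_n(y)-F_n(y)|\le\E\,|F_n(y-bU)-F_n(y)|
 \le\frac{(1+\E|U|)\,b}{\kappa(1)}=\frac\epsilon{2\sqrt n}.
\]
Using this at $y$ and at $0$ in \eqref{smooth} proves the claim.
\end{proof}

It remains to supply the majorant. This is the only place where the
non-lattice assumption is used.

\begin{lem}\label{cf}
For every $a>0$,
\[
 |\E\,\ee^{\ii sZ_n}|\le C_a|s|^{-3/2}
 \qquad(n\in\N,\ 1\le|s|\le a\sqrt n).
\]
\end{lem}

\begin{proof}
Let $\gamma$ be the characteristic function of $f_0(X_1)$. By
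\eqref{nonlattice}, the function $(1-|\gamma(t)|)/t^2$ is continuous and
positive on $]0,a]$, with limit $1/2$ at zero. So there is a $c>0$,
depending on $a$, such that
\[
 |\gamma(t)|\le1-2ct^2\qquad(0<t\le a).
\]
We may assume $s>0$. Put
\[
 t:=s/\sqrt n\in{]0,a]},\qquad
 m:=\lceil ns^{-3/2}\rceil\in\{1,\ldots,n\},
\]
and let $\cG:=\sigma(X_{m+1},\ldots,X_n)$, which is trivial if $m=n$.
Collecting the terms that involve $X_1,\ldots,X_m$, we get
\[
 \sqrt n\,Z_n=\sum_{i=1}^m\big(f_0(X_i)+\Delta_i\big)+\frac{B_m}n+V,
\]
where $V$ is $\cG$-measurable and
\[
 \Delta_i:=\frac{f_1(X_i)}{\sqrt n}+\frac1n\sum_{j=m+1}^nf_2(X_i,X_j).
\]
Given $\cG$, the $m$ variables $f_0(X_i)+\Delta_i$ are i.i.d. Let $\Gamma$
be their conditional characteristic function at $t$, and let
$H:=\E(|\Delta_1|\mid\cG)$. Then $|\Gamma|\le1$ and
$|\Gamma|\le|\gamma(t)|+tH$, so that
\[
 |\Gamma|\le1-ct^2\le\ee^{-ct^2}\qquad\text{on }\{H\le ct\}.
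\]
Moreover $\|H\|_{3/2}\le\|\Delta_1\|_{3/2}\le C/\sqrt n$ by
\eqref{moments} and \eqref{orth}. Deleting the term $B_m/n$ and then
conditioning on $\cG$, we obtain
\begin{align*}
 |\E\,\ee^{\ii sZ_n}|
 &\le\frac tn\,\E|B_m|+\E|\Gamma|^m\\
 &\le Ca\,\frac{m-1}n+\ee^{-cmt^2}+\P(H>ct)\\
 &\le Ca\,s^{-3/2}+\ee^{-c\sqrt s}+\Big(\frac C{cs}\Big)^{3/2}
 \ \le\ C_a\,s^{-3/2}.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let
\[
 T^*:=\max_{m=n}^{n+k}\sqrt{\frac mn}\,T_m,\qquad
 Y:=\max_{m=n}^{n+k}\frac{S_m-S_n}{\sqrt n}.
\]
Then $1-\alpha_{n,k}=\P(T^*\le0)$ and $|T^*-Z_n-Y|\le D$. The variable $Y$
is independent of $Z_n$ and distributed as $M_k/\sqrt n$, and
$\|Y\|_2\le2\delta$ by Doob's inequality. Fix $\epsilon\in{]0,1]}$. By
Lemma~\ref{walk},
\[
 \E F_n(-Y-\epsilon\delta)-o(\delta)\ \le\ \P(T^*\le0)\ \le\
 \E F_n(-Y+\epsilon\delta)+o(\delta).
\]
Since $\|{-Y}\pm\epsilon\delta\|_2\le3\delta$ and $1/\sqrt n\le\delta$,
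Lemma~\ref{local} gives, for large $n$ and all $k$,
\[
 \big|\E F_n(-Y\pm\epsilon\delta)-F_n(0)+\phi(\mu_0)\,\E Y\big|
 \le5\epsilon\delta+9\delta^2.
\]
As $\epsilon$ was arbitrary,
\[
 \P(T^*\le0)=F_n(0)-\phi(\mu_0)\,\E Y+o(\delta).
\]
We also have $|T_n-Z_n|\le D$, so the same argument with $(T_n,0)$ in
place of $(T^*,Y)$ gives
\begin{equation}\label{single}
 \P(T_n\le0)=F_n(0)+o(\delta).
\end{equation}
On subtracting, the unknown value $F_n(0)$ cancels:
\begin{equation}\label{difference}
 \alpha_{n,k}-\P(T_n>0)=\frac{\phi(\mu_0)}{\sqrt n}\,\E M_k+o(\delta).
\end{equation}

Now assume \eqref{level}. Then $\P(T_n>0)=\alpha+o(\delta)$. By
\eqref{single} and \eqref{clt} we get $1-\alpha=\Phi(-\mu_0)$, and hence
$\phi(\mu_0)=\sqrt{2\pi}\,\alpha\,h(\alpha)$. Dividing \eqref{difference}
by $\alpha$ and inserting Lemma~\ref{kac} proves \eqref{result1}.

The variables $S_\ell/\sqrt\ell$ are bounded in $\mathrm L^2$ and
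asymptotically standard normal, so $\E(S_\ell)_+\sim\sqrt{\ell/(2\pi)}$ as
$\ell\to\infty$. Since $\sum_{\ell=1}^k\ell^{-1/2}\sim2\sqrt k$ as
$k\to\infty$, formula \eqref{result2} follows. \qed

\subsection{Proof of Lemma \ref{kac}}

Let $k\ge1$ and $M':=\max_{\ell=1}^k(S_\ell-S_1)$. Then $M_k=M_{k-1}$ on
$\{S_k\le0\}$, and $M_k=S_1+M'$ on $\{S_k>0\}$. A cyclic shift of
$X_1,\ldots,X_k$ shows that $(M',S_k)$ has the same law as
$(M_{k-1},S_k)$. Hence
\[
 \E M_k-\E M_{k-1}=\E\big(S_1\mathbf 1_{\{S_k>0\}}\big)
 =\frac1k\,\E(S_k)_+,
\]
the last step by exchangeability. Sum these identities, starting from
$M_0=0$. \qed

\end{document}
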